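\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\bmu}{b_\mu}
\newcommand{\hmu}{h_\mu}
\newcommand{\rmu}{r_\mu}
\newcommand{\qmu}{q_\mu}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Information Anatomy at Every Time Scale:\\ Polynomial Landscapes and the Heat Cost of Bound Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy dynamical system creates information between observations. Part of it, the bound information, influences later observations. Marzen and Crutchfield computed this part for Langevin dynamics in the limit of short sampling intervals. We treat all sampling intervals and all noise levels, for overdamped dynamics in $\R^n$ with additive isotropic noise and stationary density proportional to $e^{-V}$, where $V$ is a confining polynomial of degree at most $d$. At equilibrium, the excess entropy equals the entropy of one snapshot, coarse-grained at the free diffusion length, up to an error $C_n\log d$. This error does not depend on the coefficients of $V$, so it is uniform through bifurcations and at arbitrarily low temperature. In particular, the bound information per sample is at most $C_n\log d$, for the state and for any memoryless sensor of it. For $n\ge2$ the order $\log d$ is attained. To bind more, a system must dissipate. For fixed $d$ and $n\ge3$, the least entropy production per sample compatible with $B$ bound bits per sample is $16^{(1+o(1))B/n}$ as $B\to\infty$. For convex confining $V$, polynomial or not, we prove the lower bound on dissipation with explicit constants.
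\end{abstract}

\section{Introduction}

Suppose that a particle moves in a noisy landscape and that we record its position at intervals $\tau$. Each record contains something that the earlier ones did not predict. Some of this novelty leaves no trace in later records. The rest is the \emph{bound information} $\bmu$, which measures how much fresh randomness the system turns into memory \cite{Abdallah,James}.

Marzen and Crutchfield \cite{MC} calculated this information anatomy for Langevin equations as $\tau\to0$. With nondegenerate noise in $n$ dimensions, they found that each sample binds $n/2$ bits, less a correction of order $\tau$. In that limit the particle has no time to cross a barrier or follow a valley. Their discussion leads to three questions about what happens when it does.
\begin{itemize}
\item What is the anatomy at a finite sampling interval? How does it behave near a bifurcation, or in the singular limit of zero noise?
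\item How is the storage of information related to the loss of heat?
\item What remains true when a sensor reports only part of the state?
\end{itemize}

We address these questions when the stationary density is the exponential of a polynomial. This class contains the confining potentials of catastrophe theory, finite Landau--Ginzburg models, and regularized polynomial loss landscapes. We impose no nondegeneracy condition. The minima may form a singular variety, and relaxation may involve many time scales.

At equilibrium, the whole anatomy is determined by a single snapshot, up to an error that depends only on dimension and degree (Theorem~\ref{thm:main}). The bound information therefore has a ceiling that no choice of coefficients, temperature, or sampling interval can raise. A steady current can raise it, but the heat required grows exponentially with the information bound (Theorem~\ref{thm:heat}). In three or more dimensions we find the exact exponential rate (Theorem~\ref{thm:machine}). Both limits on $\bmu$ pass to every memoryless sensor (Proposition~\ref{prop:sensor}).

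Several lines of earlier work are close. Heat kernels are comparable to inverse volumes of balls under curvature assumptions \cite{LY}, or under volume doubling and a Poincar\'e inequality \cite{SC}. Neither hypothesis holds uniformly in our class, as a cold double well shows. Mutual information along Langevin dynamics has been bounded for strongly convex potentials \cite{LMW}, and low-temperature functional inequalities are known for a fixed Morse potential \cite{MS}. The nearest geometric antecedent is Gromov's bound, in terms of the degree, on the number of small Laplace eigenvalues of a semialgebraic set \cite{Gromov}. We need a counterpart for Gibbs weights, and derive it from the complex cells of Binyamini and Novikov \cite{BN}. On the thermodynamic side, dissipation has been related to nonpredictive information about an external signal \cite{Still} and to instantaneous information rates \cite{Karbowski,Identity}. The inequality here concerns a system's own bound information at a finite lag.

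Section~\ref{sec:background} fixes the setting. Section~\ref{sec:results} gives the general results, with the equilibrium anatomy collected in Table~\ref{tab}. Section~\ref{sec:examples} treats the cusp catastrophe and two systems that show the bounds to be sharp. Appendix~\ref{app:standard} verifies some standard facts about diffusions. Appendices~\ref{app:cells} and~\ref{app:entropy} prove the main functional inequality. Appendices~\ref{app:comb} and~\ref{app:machine} analyze the two extremal systems.

\section{Background}\label{sec:background}

We study the stationary solution in $\R^n$ of
\begin{equation}\label{eq:sde}
dX_t=\big(-D\nabla V(X_t)+v(X_t)\big)\,dt+\sqrt{2D}\,dW_t,\qquad
\rho=\frac{e^{-V}}{Z},\qquad \nabla\cdot(\rho v)=0 .
\end{equation}
Here $D>0$, and $V$ and $v$ are smooth. We write $\rho$ for both the stationary density and its measure. The stationary probability current is $\rho v$. The entropy production rate \cite{Seifert} and the entropy production per sample are
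\[
\sigma=\frac1D\int|v|^2\,d\rho,\qquad \Sigma=\sigma\tau ,
\]
and we assume that they are finite. With a single heat bath, $\Sigma$ is the mean heat dissipated per sample in units of $k_BT$.

Any smooth drift with a positive stationary density can be written as in Eqn.~\eqref{eq:sde}. Our substantive assumption is on $V$. We require $V(x)\to\infty$ as $|x|\to\infty$, together with one of the following:
\begin{itemize}
\item[(P)] $V$ is a polynomial of degree at most $d$, where $d\ge2$;
\item[(C)] $V$ is convex.
\end{itemize}
In either case $V$ grows at least like a positive power of $|x|$, so $\rho$ has finite moments and finite entropy.

\emph{Equilibrium} means $v=0$. Taking $V=U/D$ then gives gradient descent on $U$ at temperature $D$. A constant invertible diffusion matrix, as in \cite{MC}, is reduced to Eqn.~\eqref{eq:sde} by a linear change of coordinates, which preserves (P), (C), and all mutual informations.

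The sampled process is Markov. Its anatomy therefore depends only on the differential entropy $H[X_0]$ and on the excess entropy $\EE(\tau)=I[X_0;X_\tau]$ \cite{James,MC}. The entropy rate and the bound, ephemeral, and enigmatic informations are
\begin{equation}\label{eq:anatomy}
\begin{aligned}
\hmu&=H[X_0]-\EE(\tau), &\qquad \bmu&=I[X_\tau;X_{2\tau}\mid X_0]=\EE(\tau)-\EE(2\tau),\\
\rmu&=\hmu-\bmu, & \qmu&=\EE(2\tau).
\end{aligned}
\end{equation}
The upper bounds below show that $\EE(\tau)$ is finite. We measure all of these in nats per sample, whereas \cite{MC} divides by $\tau$.

We compare them with a static quantity, the \emph{snapshot entropy} at resolution $r$:
\[
S(r)=H\big[\lfloor X_0/r\rfloor\big]=-\sum_Q\rho(Q)\log\rho(Q).
\]
The sum runs over the cubes of the grid of side $r$, and $Q_r(x)$ denotes the cube containing $x$. The relevant resolution will be the free diffusion length
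\[
\ell=\sqrt{D\tau}.
\]
Angle brackets denote expectations. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $n$ and may change from line to line.

Two standard facts connect dynamics with statics. Let $\xi$ be a function of $X_0$ with finitely many values. Let $g^a_t$ be the density of $X_t$ given $\xi=a$, relative to $\rho$. Put
\[
J(t)=I[\xi;X_t]=\sum_a\Pr(\xi=a)\int g_t^a\log g_t^a\,d\rho,\qquad
F(t)=\sum_a\Pr(\xi=a)\int\frac{|\nabla g_t^a|^2}{g_t^a}\,d\rho .
\]

\begin{lemma}\label{lem:standard}
The stationary solution of Eqn.~\eqref{eq:sde} exists for all time, and for $0<s<t$,
\begin{align}
J(s)-J(t)&=D\int_s^tF(t')\,dt', \label{eq:debruijn}\\
\av{|X_t-X_0|^2}&\le 2Dt\,(2n+\sigma t). \label{eq:msd}
\end{align}
\end{lemma}

The first is de Bruijn's identity. The second comes from the forward--backward decomposition of Lyons and Zheng \cite{LZ}. Appendix~\ref{app:standard} checks both under our assumptions.

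\section{Information Anatomy at Finite Time Resolution}\label{sec:results}

\subsection{Polynomial Landscapes}

By Eqn.~\eqref{eq:msd}, an equilibrium particle typically moves no farther than a multiple of $\ell$ between samples. So it remembers its position at resolution $\ell$. In a general landscape it could remember far more, because barriers and narrow passages can divide a cube of side $\ell$ into many compartments. In a polynomial landscape this additional memory is bounded.

\begin{theorem}\label{thm:main}
Assume (P). For all $D>0$, $\tau>0$, and $v$ as in Section~\ref{sec:background},
\begin{equation}\label{eq:main}
S(\ell)-\frac n2\log(1+\Sigma)-C\ \le\ \EE(\tau)\ \le\ S(\ell)+C\log d .
\end{equation}
At equilibrium,
\begin{equation}\label{eq:equilibrium}
|\EE(\tau)-S(\ell)|\le C\log d,\qquad 0\le\bmu(\tau)\le C\log d,
\end{equation}
and the transition density $p_\tau$ satisfies
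\begin{equation}\label{eq:kernel}
\av{\,\left|\log p_\tau(X_0,X_\tau)-\log\frac{\rho(X_\tau)}{\rho(Q_\ell(X_\tau))}\right|\,}\le C\log d .
\end{equation}
\end{theorem}

Equation~\eqref{eq:kernel} says that, along typical transitions, the propagator is within a bounded factor of the Gibbs density conditioned on a cube of side $\ell$. It takes the place of the short-time Gaussian approximation in \cite{MC}.

The proof rests on the following static inequality, established in Appendices~\ref{app:cells} and~\ref{app:entropy}.

\begin{proposition}\label{prop:lsi}
Assume (P). For each $r>0$ there is a function $\Phi_r\ge0$ with $\int\Phi_r\,d\rho\le S(r)+C\log d$ such that every smooth $f$ with $\int f^2d\rho=1$ satisfies
\[
\int f^2\log f^2\,d\rho\le\int f^2\Phi_r\,d\rho+r^2\int|\nabla f|^2\,d\rho .
\]
\end{proposition}

We convert it into a dynamical bound by an argument of Nash's type \cite{Nash}.

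\begin{lemma}\label{lem:smoothing}
Fix $\tau$ and a number $A$. Suppose that for every finite-valued $\xi$, every $t>0$, and every $r\in(0,\ell]$,
\[
J(t)\le A+n\log(\ell/r)+r^2F(t).
\]
Then $\EE(\tau)\le A+n/2$.
\end{lemma}

\begin{proof}
Put $u=J-A$ and suppose that $u(\tau)>n/2$. Since $u$ is nonincreasing, $u>n/2$ on $(0,\tau]$. At each such time choose $r=\ell e^{1/2-u/n}$. The hypothesis gives $F\ge\frac{n}{2\ell^2}e^{2u/n-1}$. By Eqn.~\eqref{eq:debruijn}, $u$ is locally absolutely continuous, and almost everywhere
\[
\frac{d}{dt}e^{1-2u/n}=\frac{2D}{n}F\,e^{1-2u/n}\ge\frac{D}{\ell^2}=\frac1\tau .
\]
Integration gives $e^{1-2u(\tau)/n}\ge1$, a contradiction. Thus $J(\tau)\le A+n/2$. Finally, $\EE(\tau)$ is the supremum of $J(\tau)$ over $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:lsi} to $f=(g_t^a)^{1/2}$ and average over $a$. Since $\sum_a\Pr(\xi=a)g_t^a=1$,
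\[
J(t)\le S(r)+C\log d+\tfrac14r^2F(t).
\]
For $r\le\ell$, a cube of side $\ell$ meets at most $(3\ell/r)^n$ cubes of side $r$. Hence $S(r)\le S(\ell)+n\log(3\ell/r)$, and Lemma~\ref{lem:smoothing} gives the upper bound in Eqn.~\eqref{eq:main}.

For the lower bound, let $0<t\le T$, $r=\sqrt{Dt}$, and $\Delta=\lfloor X_T/r\rfloor-\lfloor X_0/r\rfloor$. Data processing gives
\[
\EE(T)\ge I\big[\lfloor X_0/r\rfloor;\lfloor X_T/r\rfloor\big]\ge S(r)-H[\Delta].
\]
Add an independent uniform vector in $[-\frac12,\frac12]^n$ to $\Delta$ and use the Gaussian maximum entropy bound. With Eqn.~\eqref{eq:msd}, this gives
\[
H[\Delta]\le\frac n2\log\Big(2\pi e\Big(\frac{\av{|\Delta|^2}}{n}+\frac1{12}\Big)\Big)\le\frac n2\log\Big(\frac Tt(1+\sigma T)\Big)+C .
\]
Taking $t=T=\tau$ completes Eqn.~\eqref{eq:main}. Using instead the upper bound at time $t$, we obtain
\begin{equation}\label{eq:twotimes}
\EE(t)-\EE(T)\le\frac n2\log\Big(\frac Tt(1+\sigma T)\Big)+C\log d .
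\end{equation}
With $\sigma=0$, these estimates imply Eqn.~\eqref{eq:equilibrium}.

For Eqn.~\eqref{eq:kernel}, take $t=T=\tau$, let $\nu$ be the law of $\Delta$, and put
\[
R=p_\tau(X_0,X_\tau)\,\rho(Q_\ell(X_\tau))/\rho(X_\tau).
\]
Then $\av{\log R}=\EE(\tau)-S(\ell)\le C\log d$. Also
\[
\av{\nu(\Delta)/R}\le\iint\frac{\nu(\lfloor y/\ell\rfloor-\lfloor x/\ell\rfloor)}{\rho(Q_\ell(y))}\,d\rho(y)\,d\rho(x)=1 .
\]
Since $\log_+(1/R)\le-\log\nu(\Delta)+\nu(\Delta)/R$, it follows that $\av{\log_+(1/R)}\le H[\Delta]+1\le C$. Now use $|\log R|=\log R+2\log_+(1/R)$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Quantity per sample & Definition & Value, within $C\log d$\\
\midrule
Excess entropy $\EE$ & $I[X_0;X_\tau]$ & $S(\sqrt{D\tau})$\\
Entropy rate $\hmu$ & $H[X_\tau\mid X_0]$ & $H[X_0]-S(\sqrt{D\tau})$\\
Ephemeral $\rmu$ & $H[X_0\mid X_{-\tau},X_\tau]$ & $H[X_0]-S(\sqrt{D\tau})$\\
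Bound $\bmu$ & $I[X_0;X_\tau\mid X_{-\tau}]$ & $0$\\
Enigmatic $\qmu$ & $I[X_{-\tau};X_\tau]$ & $S(\sqrt{D\tau})$\\
\bottomrule
\end{tabular}
\caption{Equilibrium anatomy for a confining polynomial $V$ of degree at most $d$. The error bound is the same for all coefficients, all $D>0$, and all $\tau>0$.}
\label{tab}
\end{table}

The errors in Table~\ref{tab} do not accumulate across time scales, because $\bmu$ telescopes. At equilibrium,
\[
\frac1k\sum_{j=0}^{k-1}\bmu(2^j\tau)=\frac{S(\ell)-S(2^{k/2}\ell)}{k}+O\Big(\frac{\log d}{k}\Big)\le\frac n2\log2+\frac{C\log d}{k}.
\]
Thus, averaged over many octaves of $\tau$, a sample binds half a bit for each dimension that $\rho$ appears to have at the corresponding resolutions. The $n/2$ bits of \cite{MC} are the case in which all $n$ dimensions are resolved.

\subsection{Driven Systems and the Cost in Heat}

The upper bound in Eqn.~\eqref{eq:main} does not involve $v$. So a current cannot raise the excess entropy by more than $C\log d$ above its equilibrium value. It can raise the bound information without limit, at the following price.

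\begin{theorem}\label{thm:heat}
Let $\beta=\bmu(\tau)/n$ be the bound information per degree of freedom. Under (P),
\begin{equation}\label{eq:heatP}
1+\Sigma\ \ge\ d^{-C}\,\frac{e^{4\beta}}{1+2\beta}.
\end{equation}
Under (C),
\begin{equation}\label{eq:heatC}
1+\frac\Sigma n\ \ge\ \frac{e^{4\beta}}{37\,(1+2\beta)}.
\end{equation}
\end{theorem}

Using Eqn.~\eqref{eq:twotimes} directly would give only $e^{2\beta}$. The exponent doubles because a steady system forgets at least as fast at short lags as at long ones.

\begin{proof}
For $s>0$, the Markov property gives
\[
\EE(js)-\EE((j+1)s)=I[X_{-js};X_0\mid X_s].
\]
By conditional data processing, this is nonincreasing in $j\ge1$. Take $s=\tau/k$. Then $\bmu$ is the sum of the terms with $k\le j<2k$, so each term with $j<k$ is at least $\bmu/k$. Choosing $k=1+\lfloor2\beta\rfloor$, we obtain
\begin{equation}\label{eq:convexity}
\EE(\tau/k)-\EE(2\tau)\ge\Big(2-\frac1k\Big)\bmu\ge\frac n2(4\beta-1).
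\end{equation}
Under (P), Eqn.~\eqref{eq:twotimes} bounds the left side by $\frac n2\log(k(1+\Sigma))+C\log d$. Since $k\le1+2\beta$, Eqn.~\eqref{eq:heatP} follows.

Under (C), we replace the grid by Gaussian blurring, as in the decomposition method of \cite{BB}. Let $N$ be an independent standard Gaussian vector, and put $Y=X_t+\sqrt2\,rN$ and $G(r)=I[X_t;Y]$. Stationarity makes $G$ independent of $t$. Since $H[Y]$ increases with $r$,
\[
G(r)\le G(\ell)+n\log(\ell/r)\qquad(r\le\ell).
\]
Given $Y=y$, the law of $X_t$ has potential $V(x)+|x-y|^2/(4r^2)$. By the Bakry--\'Emery criterion \cite{BE}, relative entropy with respect to this law is at most $r^2$ times relative Fisher information. Conditioning also on $\xi=a$ multiplies the law by a constant times $g_t^a$. Averaging over $a$ and $y$ gives $I[\xi;X_t\mid Y]\le r^2F(t)$. Hence
\[
J(t)=I[\xi;Y]+I[\xi;X_t\mid Y]\le G(r)+r^2F(t).
\]
Lemma~\ref{lem:smoothing} now gives $\EE(t)\le G(\sqrt{Dt})+n/2$ for every $t>0$.

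In the other direction, the Gaussian maximum entropy bound gives
\[
\EE(T)\ge I[X_0;X_T+\sqrt2\,rN]\ge G(r)-\frac n2\log\Big(1+\frac{\av{|X_T-X_0|^2}}{2nr^2}\Big).
\]
Take $T=2\tau$ and $r^2=D\tau/k$, and use Eqn.~\eqref{eq:msd}:
\[
\EE(\tau/k)-\EE(2\tau)\le\frac n2+\frac n2\log\big(1+4k(1+\Sigma/n)\big).
\]
With Eqn.~\eqref{eq:convexity}, this gives $e^{4\beta}\le5e^2k(1+\Sigma/n)$. Finally, $5e^2<37$.
\end{proof}

\subsection{Hidden States}

A \emph{memoryless sensor} produces $Y_j$ from $X_{j\tau}$ through a fixed channel, with independent sensor noise at different samples. Examples are one coordinate, a noisy reading, or the label of a cell in a partition. The output need not be Markov.

\begin{proposition}\label{prop:sensor}
Under (P) or (C), every memoryless sensor satisfies $I[Y_0;Y_{>0}\mid Y_{<0}]\le\bmu(\tau)$.
\end{proposition}

This is the stationary form of the known monotonicity of dual total correlation; see \cite{Austin}.

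\begin{proof}
Given $X_\tau$, the outputs $Y_{>0}$ are independent of $Y_{\le0}$. By the chain rule and stationarity,
\begin{align*}
I[Y_0;Y_{>0}\mid Y_{<0}]&\le I[Y_0;X_\tau\mid Y_{<0}]=I[Y_{\le0};X_\tau]-I[Y_{\le0};X_{2\tau}]\\
&=I[Y_{\le0};X_\tau\mid X_{2\tau}]\le I[X_0;X_\tau\mid X_{2\tau}]=\bmu(\tau).
\end{align*}
Each mutual information in the difference is at most $\EE(\tau)<\infty$.
\end{proof}

The function $e^{4\beta}/(1+2\beta)$ is increasing for $\beta\ge0$. So Theorem~\ref{thm:heat} remains true with the sensor's bound information in place of $\bmu$, where $n$ is still the dimension of the full state. Within our two classes, a sufficiently large bound information in any sensor's record certifies dissipation.

\section{Examples}\label{sec:examples}

\subsection{The Cusp Catastrophe at All Time Scales}

Let $U(x)=\frac14x^4-\frac12rx^2-hx$, $V=U/D$, and $v=0$. Let $x_*$ be a global minimum of $U$, and put $k=U''(x_*)$. Then
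\begin{equation}\label{eq:cusp}
\EE(\tau)=\frac12\log_+\frac{1}{\tau\max(k,\sqrt D)}+O(1),\qquad \bmu(\tau)=O(1),
\end{equation}
with absolute constants, for all $r$, $h$, $D$, and $\tau$.

To see this, expand about the minimum:
\[
U(x_*+s)-U(x_*)=\tfrac14s^2\big((s+2x_*)^2+2k-4x_*^2\big).
\]
Global minimality gives $2k\ge4x_*^2$. Put $w^2=D/\max(k,\sqrt D)$. The right side is at most $2D$ for $|s|\le w$. If $\delta$ is the distance from $s$ to $\{0,-2x_*\}$, then $s^2(s+2x_*)^2\ge\delta^2\max(\delta^2,x_*^2)$. So the right side is at least $(\delta^4+k\delta^2)/16$. Together these bounds give $\rho\le Cw^{-1}e^{-\delta^2/(16w^2)}$. The bound on $\max\rho$ and the second moment of $\delta$ then give $S(\ell)=\log_+(w/\ell)+O(1)$, and Theorem~\ref{thm:main} applies.

Marzen and Crutchfield suggested that bifurcations would become visible in $\bmu$ at finite $\tau$. Equation~\eqref{eq:cusp} shows that any such signature has bounded size, even on the time scale of barrier crossing. At fixed parameters and fixed $\tau$, the excess entropy diverges as $D\to0$ only when $k=0$. This is the cusp point $r=h=0$, where the divergence is $\frac14\log(1/D)$.

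\subsection{A Comb}

Consider a chamber that opens into many narrow channels. A particle in the chamber enters a channel at random and then stays in it for a while. The label of the channel is new information that persists. Such a landscape can be built from the Chebyshev polynomial $T_k$:
\begin{equation}\label{eq:comb}
V(x_1,x_2)=x_1^{2k}+x_2^2+\big((1+x_1/2)\,T_k(x_2)\big)^{2k}.
\end{equation}

\begin{theorem}\label{thm:comb}
For $n\ge2$ and all sufficiently large $d$, there are an equilibrium system satisfying (P) and a sampling interval $\tau$ with $\bmu(\tau)\ge c\log d$.
\end{theorem}

The proof is in Appendix~\ref{app:comb}. Since $S(\ell)-S(\sqrt2\,\ell)$ is bounded, both estimates in Eqn.~\eqref{eq:equilibrium} have the optimal order in $d$. The theorem also shows that the short-time ceiling of $n/2$ bits fails at finite $\tau$, and that Theorem~\ref{thm:heat} needs some hypothesis on $V$.

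\subsection{A Driven Particle in a Harmonic Trap}

Now keep the stationary density Gaussian and let a steady current carry the particle around the trap. Along its orbit we place thin gates. Each gate reads one random bit from the particle's microscopic thermal displacement. It then records the bit by shifting one coordinate forward or backward. The shifts have different dyadic sizes, so the bits can be read back later. Gates that speed up or delay the particle write to the angular coordinate as well.

\begin{theorem}\label{thm:machine}
Let $n\ge3$ and $V=|x|^2/2$. For every sufficiently large $b$ there are $D$, $\tau$, and a smooth compactly supported $v$ with $\nabla\cdot(\rho v)=0$ such that
\[
\bmu(\tau)\ge b,\qquad \Sigma\le\exp\big((4+o(1))\,b/n\big)\quad\text{as }b\to\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:machine}. This system satisfies both (P) and (C), so the exponent $4$ in Theorem~\ref{thm:heat} is optimal in both cases. Setting $b=B\log2$, we conclude that for fixed $n\ge3$ and $d\ge2$,
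\[
\inf\big\{\Sigma:\ \text{(P) holds and }\bmu\ge B\text{ bits}\big\}=16^{(1+o(1))B/n}\qquad(B\to\infty).
\]
The same holds with (C) in place of (P).

\section{Conclusions}

For equilibrium diffusion in a confining polynomial landscape, a snapshot determines the information anatomy up to a bounded error. The excess entropy can be arbitrarily large, but almost all of it records only that the particle has not yet moved far. The amount of new randomness that becomes memory in one step is limited by dimension and degree. Steady currents remove that limit, at a cost in heat that is exponential in the bound information per degree of freedom.

Several questions remain. We have not made the constant under (P) explicit in $n$. B\'ezout's bound on the number of nondegenerate minima suggests that the true error is of order $n\log d$. We do not know the optimal exponent for the heat when $n=2$. Our driven results constrain the stationary density, and do not cover a general polynomial drift whose density is unknown. Finally, the noninvertible diffusion matrices of \cite{MC}, including underdamped motion, lie outside our setting.

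\appendix

\section{Entropy Balance and Displacement}\label{app:standard}

We prove Lemma~\ref{lem:standard}. Let $P_t^\pm$ be the semigroups of $D\nabla^2-D\nabla V\cdot\nabla\pm v\cdot\nabla$, killed at explosion. With Dirichlet conditions on a ball, the two generators are adjoint in $L^2(\rho)$. By monotone convergence, $P_t^+$ and $P_t^-$ are adjoint too.

For bounded $f\ge0$ with $\int f\,d\rho>0$, the function $g_t=P_t^\pm f$ is bounded, smooth, and positive for $t>0$. Let $\phi(g)$ be either $(1-g)^2$ or $g\log g$. On the range of $g$ we have $\phi'^2\le K\phi''$ for some $K$. Take smooth cutoffs $\chi\uparrow1$ with $|\nabla\chi|\le1/R$. Integration by parts gives
\[
\frac d{dt}\int\chi^2\phi(g)\,d\rho=-D\int\chi^2\phi''(g)|\nabla g|^2d\rho-2D\int\chi\phi'(g)\nabla\chi\cdot\nabla g\,d\rho\mp\int\phi(g)\,v\cdot\nabla\chi^2\,d\rho .
\]
The middle term is at most $\frac DR\big(K+\int\chi^2\phi''(g)|\nabla g|^2d\rho\big)$ in absolute value. The last is $O(1/R)$, since $v\in L^1(\rho)$. Integrating in time and letting $R\to\infty$, we get
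\[
\int\phi(g_s)\,d\rho-\int\phi(g_t)\,d\rho=D\int_s^t\!\!\int\phi''(g)|\nabla g|^2\,d\rho\,dt' .
\]
With $f=1$, $\phi=(1-g)^2$, and $s\to0$, this shows that $P_t^\pm1=1$. So there is no explosion. By adjointness, $\rho$ is invariant and time reversal replaces $v$ by $-v$. With $\phi=g\log g$ and $g_t=g_t^a=P_t^-g_0^a$, we obtain Eqn.~\eqref{eq:debruijn}.

Now write Eqn.~\eqref{eq:sde} on $[0,t]$ for the process and for its reversal, which is driven by a Brownian motion $\widehat W$. Subtraction cancels the gradient terms:
\[
X_t-X_0=\int_0^tv(X_s)\,ds+\tfrac12\sqrt{2D}\,(W_t-\widehat W_t).
\]
The $L^2$ norm of the right side is at most $t\sqrt{D\sigma}+\sqrt{2nDt}$. This gives Eqn.~\eqref{eq:msd}. \qed

\section{Partitioning a Polynomial Landscape}\label{app:cells}

Let $\cA_r$ be the partition of $\R^n$ by the pair $(Q_r(x),\lfloor V(x)\rfloor)$. Partitions are understood up to null sets. For a partition $\cP$, write $\cP(x)$ for the atom containing $x$, and $f_\cP$ for the $\rho$-conditional expectation of $f$ given $\cP$.

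\begin{proposition}\label{prop:partition}
Assume (P). There is $L=d^C$ such that the following hold for every $r>0$.
\begin{enumerate}
\item[(i)] Each atom of $\cA_r$ can be split into at most $L$ parts so that the resulting partition $\cP_r$ satisfies
\[
\int(f-f_{\cP_r})^2\,d\rho\le L^2r^2\int|\nabla f|^2\,d\rho\qquad\text{for all smooth }f.
\]
\item[(ii)] $H[\cA_r(X_0)]\le S(r)+\log L$.
\end{enumerate}
\end{proposition}

Part (i) is a statement of Gromov's type \cite{Gromov} for each energy shell. Part (ii) says that specifying the shell costs a bounded amount of information, however large the coefficients of $V$ are. Both come from one system of charts.

\subsection{Complex Cells}

We recall what is needed from \cite{BN}. A \emph{complex cell} $\cC\subset\mathbb C^m$ is defined by imposing on each coordinate in turn one of the conditions
\[
z_j=0,\qquad|z_j|<|b_j|,\qquad0<|z_j|<|b_j|,\qquad|a_j|<|z_j|<|b_j| .
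\]
The radii $a_j,b_j$ are bounded, nonvanishing holomorphic functions of the earlier coordinates. We call $z_j$ \emph{free} unless it is set to zero.

For $0<\gamma<1$, the extension $\cC^\gamma$ replaces $a_j$ by $\gamma a_j$ and $b_j$ by $b_j/\gamma$. The radii are required to extend holomorphically, without zeros and with $|a_j|<|b_j|$. The extension $\cC^{\{s\}}$ uses the $\gamma$ determined by $s=2\pi\gamma/(1-\gamma^2)$ for discs, and by $s=\pi^2/(2|\log\gamma|)$ for punctured discs and annuli. Small $s$ thus means a large extension.

A cell or map is \emph{real} if its defining functions are real at real points. The set $\R_+\cC$ consists of the points of $\cC$ whose free coordinates are positive. We call a holomorphic map $f$ \emph{prepared} if
\[
f_j(z)=\pm z_j^{q_j}+(\text{a function of the earlier coordinates}),\qquad q_j\in\{1,2,\dots\}.
\]
The \emph{complexity} of an algebraic function is the degree of a variety of which its graph is a branch. The complexity of a cell is that of its radii.

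\medskip\noindent\textbf{Cellular parametrization} (\cite[Theorem~8]{BN}, real algebraic case, with prepared maps). \emph{Let $G_1,\dots,G_M$ be real polynomials on $\mathbb C^m$ of degree at most $d$, and let $0<s<1$. There are $\mathrm{poly}_m(d,M,1/s)$ real prepared maps $f:\cC^{\{s\}}\to\{w:\max_j|w_j|<2\}$, with cells and maps of complexity $\mathrm{poly}_m(d,M)$, such that the sets $f(\R_+\cC)$ cover $(0,1)^m$ and each $G_i\circ f$ vanishes either identically or nowhere.}

\medskip\noindent\textbf{Monomialization} (\cite[Lemma~17]{BN}). \emph{Let $G$ be holomorphic and nowhere zero on $\cC^{\{s\}}$, with $G$ and the cell algebraic of complexity at most $\beta$. Then $G=z^\nu U$, where $|\nu|\le\mathrm{poly}_m(\beta)$ and the oscillation of $\log|U|$ on $\cC$ is at most $\mathrm{poly}_m(\beta)\,s$.}

\subsection{Charts with Convex Domains}

\begin{lemma}\label{lem:charts}
Let $V$ be a nonconstant polynomial of degree at most $d$, and let $Q=(0,1)^n$. There are $\delta=d^{-C}$ and at most $d^C$ maps $\psi:P^+\to Q$ with the following properties. Each map comes with open convex sets $P\subset P^+\subset\R^n$ such that $P+[-\delta,\delta]^n\subset P^+$. The sets $\psi(P)$ cover $Q$ up to a null set. Moreover:
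\begin{enumerate}
\item[(a)] $\psi$ is injective on $P^+$. It extends holomorphically to $P^++i\R^n$, where it is $2\pi i$-periodic in each variable and satisfies $|\psi|\le2\sqrt n$.
\item[(b)] On $P^+$, $\log|\det\psi'|$ is within $1/10$ of an affine function $\lambda$ with $\delta\|\nabla\lambda\|_1\le1$.
\item[(c)] $V(\psi(u))=\theta\pm Be^{qu_1}$ for constants $\theta\in\R$, $B>0$, and $q\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $A$ and $B>0$ so that $0<(V-A)/B<1$ on $Q$. Apply cellular parametrization in the coordinates $(w_0,w_1,\dots,w_n)$, in this order, to the polynomials
\[
A+Bw_0-V(w_1,\dots,w_n),\qquad w_j,\quad w_j-1,\quad\partial_jV\qquad(1\le j\le n).
\]
We will take $s=d^{-C}$. The complexities do not depend on this choice.

\emph{Selecting the cells.} Keep the maps for which $f(\R_+\cC)$ meets the graph of $(V-A)/B$ over $Q$. For these, $V(f_1,\dots,f_n)=A+Bf_0$ identically. A prepared map with all coordinates free has open image, so some coordinate is not free. If two coordinates are not free, the projection of $f(\R_+\cC)$ to $\R^n$ is null. If $z_0$ is not free, this projection lies in a level set of $V$ and is again null. Discard these cells.

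In each remaining cell exactly one coordinate $z_k$, with $k\ge1$, is not free. Write the free coordinates, in order, as $e^{u_1},\dots,e^{u_n}$, so that $z_0=e^{u_1}$. Index their radii and exponents in the same way. Define $\psi(u)=(f_1,\dots,f_n)(z)$. Property (c) holds because $f_0$ is prepared.

The map $u\mapsto(f_j)_{j\ne k}$ is triangular. It is also the composition of $\psi$ with $x\mapsto((V(x)-A)/B,(x_j)_{j\ne k})$. Comparing Jacobians gives
\begin{equation}\label{eq:jac}
(\partial_kV\circ\psi)\,\det\psi'=\pm B\prod_jq_je^{q_ju_j}.
\end{equation}
So $\partial_kV\circ f$ is not identically zero, and therefore vanishes nowhere.

\emph{Making the domain convex.} For small $s$, $(\cC^{1/8})^{\{16s\}}\subset\cC^{\{s\}}$. Apply monomialization on $\cC^{1/8}$ to $\partial_kV\circ f$, and on its base cells to the radii. For $s=d^{-C}$ with $C$ large, the logarithm of the modulus of each of these functions is within $1/10$ of an affine function of $\operatorname{Re}u$ with slope at most $d^C$. Call these affine functions $\alpha_j$ for $a_j$ and $\beta_j$ for $b_j$. They depend only on the earlier coordinates. Put $\alpha_j=-\infty$ if there is no inner radius, and define
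\[
P=\{u:\alpha_j-\tfrac12<u_j<\beta_j+\tfrac12\ \ \forall j\},\qquad
P^+=\{u:\alpha_j-1<u_j<\beta_j+1\ \ \forall j\}.
\]
These sets are convex, and $P$ contains the logarithm of $\R_+\cC$. Since $1+1/10<\log8$, induction on $j$ shows that $P^++i\R^n$ exponentiates into $\cC^{1/8}$. This gives the extension in (a). The bounds on the slopes and on the $q_j$, together with Eqn.~\eqref{eq:jac}, give (b) and $P+[-\delta,\delta]^n\subset P^+$ for a suitable $\delta=d^{-C}$.

By analytic continuation, $\psi$ is real on $P^+$. Some point of $P$ maps into $Q$, so none of $\psi_j$ and $\psi_j-1$ vanishes anywhere. Connectedness then gives $\psi(P^+)\subset Q$. Finally, a prepared map is injective on points with positive free coordinates, and $\psi$ determines $f_0$. So $\psi$ is injective.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:partition}}

It suffices to work in one cube. Translation and scaling preserve the degree, so take the cube to be $Q=(0,1)^n$ and $r=1$. Let $N\le d^C$ be the number of charts.

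\emph{Part (i).} We use the Brascamp--Lieb inequality \cite{BL}. If $\mu\propto e^{-\Psi}du$ is a probability measure on a convex open set and $\Psi''>0$, then
\[
\operatorname{Var}_\mu g\le\int\nabla g\cdot(\Psi'')^{-1}\nabla g\,d\mu .
\]
The use of convexity in transformed coordinates to obtain Poincar\'e inequalities is familiar from convex geometry; see \cite{Klartag}.

Fix a chart. By (a), $\psi(u)=\sum_{\nu\in\Z^n}c_\nu e^{\nu\cdot u}$, with $|c_\nu|e^{\nu\cdot u}\le2\sqrt n$ on $P^+$. Moving each coordinate by $\pm\delta$ improves this to $|c_\nu|e^{\nu\cdot u}\le2\sqrt n\,e^{-\delta\|\nu\|_1}$ on $P$. Hence
\[
h(u)=\sum_\nu|c_\nu|e^{\nu\cdot u}
\]
is smooth and convex on $P$, and $0\le h\le\Lambda:=2\sqrt n\,(3/\delta)^n$. For $\eta\in\R^n$, Cauchy--Schwarz gives
\begin{equation}\label{eq:hessian}
|\psi'\eta|^2\le\Big(\sum_\nu|c_\nu|e^{\nu\cdot u}|\nu\cdot\eta|\Big)^2\le\Lambda\;\eta\cdot h''\eta .
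\end{equation}

For an integer $k$, the set $K=\{u\in P:k<V(\psi(u))<k+1\}$ is convex by (c). If it is nonempty, give it the measure $\mu\propto e^{\lambda-h/\Lambda}du$. This measure is finite by (a) and (b). Its image under $\psi$ is within an absolute constant factor of $\rho$ conditioned on $\psi(K)$, because $V$ and $h/\Lambda$ each vary by at most $1$. By Eqn.~\eqref{eq:hessian}, $\Psi=h/\Lambda-\lambda$ satisfies $\Psi''\ge\Lambda^{-2}\psi'^{\top}\psi'>0$. Apply the Brascamp--Lieb inequality to $f\circ\psi$:
\begin{equation}\label{eq:poincare}
\inf_{a\in\R}\int_{\psi(K)}(f-a)^2\,d\rho\le C\Lambda^2\int_{\psi(K)}|\nabla f|^2\,d\rho .
\end{equation}

Let $\iota(x)$ be the first chart for which $x\in\psi(P)$, and partition $Q$ by $(\iota,\lfloor V\rfloor)$. Up to a null set, each atom lies in its own set $\psi(K)$. So the integral of $(f-f_{\cP_1})^2$ over the atom is at most the left side of Eqn.~\eqref{eq:poincare}. Each point lies in at most $N$ of the sets $\psi(K)$. Summing proves (i), provided that $L\ge N$ and $L^2\ge CN\Lambda^2$.

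\emph{Part (ii).} Fix a chart again. Shift $u\in P$ by $\delta$ along the first axis, in the direction that lowers the energy. The new point $u'$ lies in $P^+$, and by (c),
\[
V(\psi(u'))\le V(\psi(u))-\tfrac\delta2\,|V(\psi(u))-\theta| .
\]
By (b), the Jacobians at $u$ and $u'$ differ by a factor of at most $e^{6/5}<4$. Since $\psi$ maps $P^+$ injectively into $Q$, changing variables gives
\[
\int_{\psi(P)}e^{\delta|V-\theta|/2}\,d\rho\le4\rho(Q).
\]
Sum over the charts and use $t\le e^t$. Conditionally on $Q$, the mean of $|V-\theta_\iota|$ is then at most $8N/\delta$. An integer variable with mean absolute value $M$ has entropy at most $\log(2e(1+M))$. Applying this to $\lfloor V\rfloor-\lfloor\theta_\iota\rfloor$, we find that the entropy of $\lfloor V\rfloor$ given $Q$ is at most
\[
\log N+\log\big(2e(2+8N/\delta)\big)\le C\log d .
\]
Averaging over the cubes proves (ii). \qed

\section{From Partitions to Entropy}\label{app:entropy}

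We prove Proposition~\ref{prop:lsi}. The level-set argument follows Rumin \cite{Rumin}, with conditional expectations in place of spectral projections.

Write $\cA=\cA_r$ and $\cP^k=\cP_{2^{-k}r}$ for $k\ge0$. Each atom of $\cA$ is a union of at most $2^{nk}L$ atoms of $\cP^k$. Define
\[
w(x)=4\sum_{k\ge0}\frac{2^{-(n+1)k}}{\rho(\cP^k(x))}\ \ge4 .
\]
Counting atoms gives $\int\rho(\cA(x))\,w(x)\,d\rho(x)\le4\sum_k2^{-k}L=8L$. By Jensen's inequality and Proposition~\ref{prop:partition}(ii),
\begin{equation}\label{eq:w}
\int\log w\,d\rho\le H[\cA(X_0)]+\log(8L)\le S(r)+C\log d .
\end{equation}

Let $\int f^2d\rho=1$. Cauchy--Schwarz gives
\[
f_{\cP^k}(x)^2\le\frac1{\rho(\cP^k(x))}\le\tfrac14\,2^{(n+1)k}w(x).
\]
On the set $E_k=\{f^2>2^{(n+1)k}w\}$ we therefore have $|f|\le2|f-f_{\cP^k}|$. By Proposition~\ref{prop:partition}(i),
\[
\int_{E_k}f^2\,d\rho\le4^{1-k}L^2r^2\int|\nabla f|^2\,d\rho .
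\]
For any integer $k_0\ge0$, we have pointwise
\[
\log\frac{f^2}{w}\le(n+1)\log2\,\Big(k_0+\sum_{k\ge k_0}\mathbf 1_{E_k}\Big).
\]
Choose $k_0\le C\log d$ so that $(n+1)\log2\sum_{k\ge k_0}4^{1-k}L^2\le1$. Multiply by $f^2$ and integrate. This gives the required inequality with $\Phi_r=\log w+(n+1)k_0\log2$, whose mean is bounded by Eqn.~\eqref{eq:w}. \qed

\section{Bound Information of the Comb}\label{app:comb}

We prove Theorem~\ref{thm:comb}. Adding independent Gaussian coordinates cannot decrease $\bmu$, so let $n=2$. Take $D=1$ and the potential in Eqn.~\eqref{eq:comb}, which has degree $2k(k+1)$. Constants below do not depend on $k$, and $P_t$ is the reversible semigroup.

The extrema of $T_k$ divide $[-1,1]$ into $k$ intervals $I_j$, each of length at most $\pi/k$. Call $\R\times I_j$ the $j$th strip. Define
\[
\Gamma=\{x_2\in[-\tfrac12,\tfrac12]:|T_k(x_2)|\le\tfrac23\},\qquad
A=[-\tfrac23,-\tfrac13]\times[-\tfrac12,\tfrac12],\qquad
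B=[\tfrac34,1]\times\Gamma .
\]
For large $k$, $|\Gamma|\ge c$. We have $V\ge x_1^{2k}+x_2^2$ everywhere, and $V\le3$ on $[-1,0]\times[-1,1]$ and on $[-1,1]\times\Gamma$. So $c\le Z\le C$, the density lies between $c$ and $C$ on those two sets, and each strip has mass at most $C/k$.

\emph{The particle reaches the channels.} Let $u=P_t\mathbf 1_A$. By reversibility and the spectral theorem,
\[
\int_Au\,d\rho=\|P_{t/2}\mathbf 1_A\|_{L^2(\rho)}^2\ge\rho(A)^2\ge c,\qquad\int|\nabla u|^2d\rho\le\frac1t .
\]
The Poincar\'e inequality on the rectangle $A$ shows that the integral of $u$ over $[-\frac23,-\frac13]\times\Gamma$ is at least $c-Ct^{-1/2}$. Integrating $\partial_1u$ along horizontal segments in $[-1,1]\times\Gamma$ transfers this bound to $B$. We can therefore fix $t$, independently of $k$, so that
\[
\Pr(X_0\in A,\ X_t\in B)=\int_Bu\,d\rho\ge c_0>0 .
\]

\emph{Its strip persists.} Fix smooth cutoffs $\chi$ and $\eta$ with values in $[0,1]$. Let $\chi$ vanish below $1/2$ and equal $1$ above $3/4$. Let $\eta$ equal $1$ on $[-0.9,0.9]$ and vanish outside $[-0.95,0.95]$. The functions
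\[
f_j(x)=\chi(x_1)\,\eta(T_k(x_2))\,\mathbf 1_{I_j}(x_2)
\]
are smooth and have disjoint supports. Wherever $\partial_2f_j\ne0$, the last term of $V$ is at least $(9/8)^{2k}$. Since $|T_k'|\le k^2$ on $[-1,1]$, we get $\sum_j\int|\nabla f_j|^2d\rho\le C$. The spectral theorem gives
\[
\sum_j\av{(f_j(X_{t+s})-f_j(X_t))^2}\le2s\sum_j\int|\nabla f_j|^2d\rho\le Cs .
\]
If $X_t\in B$ and $X_{t+s}$ is not in the same strip, some $f_j$ changes by $1$. Choose $s=t/(2^m-1)$ with $m$ a large constant. Then the event
\[
\Omega=\{X_0\in A,\ \text{and }X_t,X_{t+s}\text{ lie in the same strip}\}
\]
has probability at least $c_0/2$.

\emph{Its strip is unpredictable.} On the neighborhood $(-\frac34,-\frac14)\times(-1,1)$ of $A$, we have $|\nabla V|\le C$ and $\rho\ge c$. The function $P_{t'}\mathbf 1_{\R\times I_j}$ is a nonnegative solution of the backward equation, and its $\rho$-integral is at most $C/k$ for all $t'$. The interior $L^1$--$L^\infty$ estimate for parabolic equations with bounded drift gives $P_t\mathbf 1_{\R\times I_j}\le C/k$ on $A$. So if $X_t$ and $X_{t+s}$ were drawn independently given $X_0$, the event $\Omega$ would have probability at most $C/k$.

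Conditional mutual information is the relative entropy between the true law and this conditionally independent one. Data processing through $\mathbf 1_\Omega$ gives
\[
\sum_{j=0}^{m-1}\bmu(2^js)=\EE(s)-\EE(t+s)=I[X_t;X_{t+s}\mid X_0]\ge\frac{c_0}{2}\log\frac kC-\log2 .
\]
For large $k$, one of these $m$ terms is at least $c\log k$. Take the largest $k$ with $2k(k+1)\le d$. \qed

\section{A Steady Flow That Attains the Optimal Exponent}\label{app:machine}

We prove Theorem~\ref{thm:machine}. Fix a small $\kappa>0$, put $\tau=\frac12-\kappa$, and let $m$ be a large integer. Constants in this appendix may depend on $n$ and $\kappa$, but not on $m$.

\subsection{The Flow}

Let $\Phi$ be the standard normal distribution function. Use the coordinates
\[
y_1=e^{-(x_1^2+x_2^2)/2},\qquad y_i=\Phi(x_{i+1})\quad(2\le i<n),\qquad y_n=\frac{\arg(x_1+ix_2)}{2\pi}.
\]
They carry $\rho$ to Lebesgue measure on $(0,1)^{n-1}\times\R/\Z$. The constraint on $v$ becomes $\nabla\cdot v=0$, and Eqn.~\eqref{eq:sde} becomes
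\[
dy=v(y)\,dt+dM,\qquad dM_i=D\,\mu_i(y)\,dt+\sqrt D\,s_i(y)\,dB_i .
\]
The $B_i$ are independent Brownian motions, and $\mu_i$ and $s_i>0$ are smooth. For $i<n$, $s_i$ depends only on $y_i$.

Let $K=[\kappa,1-\kappa]^{n-1}\times\R/\Z$. We only use paths that stay in $K$. So we may modify the coefficients outside $K$, keeping these properties, and assume that they are bounded and Lipschitz on $\R^{n-1}\times\R/\Z$, with $s_i\ge c$.

Set
\[
N=nm,\qquad w=m^{-16},\qquad\sqrt D=m^{-2}w^22^{-m},\qquad\epsilon=m^{-4}\sqrt D .
\]
For $1\le k\le N$, \emph{gate} $k$ is the slab $k/N\le y_n\le k/N+w$. Assign to the gates, in any order, the $N$ pairs $(i,j)\in\{1,\dots,n\}\times\{1,\dots,m\}$. The gate with pair $(i,j)$ writes to coordinate $i$ with amplitude $a_k=w^22^{-j}$. It reads a coordinate $p\in\{1,2\}\setminus\{i\}$. Since $n\ge3$, we have $p<n$.

We need three smooth functions.
\begin{itemize}
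\item Let $\phi_k(y_n)\ge0$ be translates of a single bump, supported in the gates, with integral $1$, $\phi_k\le C/w$, and $|\phi_k'|\le C/w^2$.
\item Let $g$ satisfy $|g|\le1$, $g(s+\frac12)=-g(s)$, and $g=1$ on $[m^{-2},\frac12-m^{-2}]$. Let $G$ be a periodic primitive of $g$ with $|G|\le1$.
\item Let $\chi(y_1,\dots,y_{n-1})$ be a fixed cutoff that equals $1$ on $K$ and is compactly supported in $(0,1)^{n-1}$.
\end{itemize}
With $i$ and $p$ depending on $k$, define
\[
\Psi_k=a_k\,\epsilon\,G(y_p/\epsilon)\,\phi_k(y_n)\,\chi,\qquad
v=\chi e_n+\sum_k\big(\partial_p\Psi_k\;e_i-\partial_i\Psi_k\;e_p\big).
\]
This field is smooth and divergence-free. It is bounded uniformly in $m$ and supported in a fixed compact set, also in the original coordinates. Hence $\Sigma\le C/D$, and
\begin{equation}\label{eq:cost}
\log\Sigma\le(2+o(1))\,m\log2 .
\end{equation}
The first $n-1$ components of $v$ are $O(w)$. On $K$, the field equals $e_n$ outside the gates. Inside gate $k$ it equals
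\begin{equation}\label{eq:gate}
e_n+a_k\,g(y_p/\epsilon)\,\phi_k(y_n)\,e_i+O(\epsilon)\,e_p .
\end{equation}

\subsection{The Random Bits}

Call a starting point \emph{regular} if $y_i(0)\in[2\kappa,1-2\kappa]$ for $i<n$, and if $y_n(0)$, $y_n(0)+\tau$, and $y_n(0)+2\tau$ are at distance at least $m^{-2}$ from every gate. Regular points have total mass $(1-4\kappa)^{n-1}-o(1)$. Fix one. All estimates below are uniform in this choice.

We define signs $\omega_k=\pm1$ together with a reference path
\begin{equation}\label{eq:reference}
\frac{d\bar y}{dt}=e_n+\sum_k\omega_ka_k\,\phi_k(\bar y_n)\,e_i,\qquad\bar y(0)=y(0).
\end{equation}
For any choice of signs, $\bar y(t)=y(0)+te_n+O(w^2)$ on $[0,2\tau]$. Since $2\tau<1$, each gate is met at most once. The sets of gates crossed by times $\tau$ and $2\tau$ depend only on $y(0)$, and $\bar y$ is outside the gates at both times.

Take the gates in the order in which they are met. Let $t_k$ be the time at which $\bar y_n$ reaches $k/N-w$, and put $t_k^-=t_k-\frac12m^{-2}$. These times are determined by the earlier signs, and $t_k^-$ comes after the previous gate has been crossed. They are therefore stopping times. Define
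\[
\zeta_k=\frac1\epsilon\Big(y_p(t_k^-)+\sqrt D\,s_p\big(y_p(t_k^-)\big)\big(B_p(t_k)-B_p(t_k^-)\big)\Big).
\]
Put $\omega_k=1$ if $\zeta_k\bmod1$ lies in $[0,\frac12)$, and $\omega_k=-1$ otherwise.

Given the history up to $t_k^-$, the variable $\zeta_k$ is Gaussian with standard deviation at least $cm^3$. Its fractional part is therefore within $O(m^{-3})$ of uniform in total variation. It follows that the vector of signs is within $O(m^{-2})$ of a vector of independent fair signs.

With probability $1-O(1/m)$, the following hold for all gates met:
\begin{align}
&\sup_{t\le1}|M(t)|\le m\sqrt D, \label{eq:good1}\\
&\operatorname{dist}(\zeta_k,\tfrac12\Z)\ge3m^{-2}, \label{eq:good2}\\
&\sup_{t_k\le t\le t_k+4w}\big|y_p(t_k^-)+M_p(t)-M_p(t_k^-)-\epsilon\zeta_k\big|\le m^{-2}\epsilon . \label{eq:good3}
\end{align}
Here $M(0)=0$. The first fails with probability $O(m^{-2})$, by Doob's inequality. The second fails with probability $O(m^{-2})$ at each gate. For the third, $y_p$ changes by $O(w)$ in $L^2$ on $[t_k^-,t_k]$. So freezing $s_p$ on this interval causes a mean square error $O(Dw^2)$. The noise accumulated after $t_k$ has mean square supremum $O(Dw)$, and the drift part of $M$ is smaller. The failure probability at each gate is thus at most $CDw/(m^{-2}\epsilon)^2=Cm^{-4}$.

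On this event we claim that
\begin{equation}\label{eq:shadow}
\sup_{t\le2\tau}|y(t)-\bar y(t)|\le Cm\sqrt D .
\end{equation}
Consider times before $|y-\bar y|$ first reaches $w/2$. At such times $y\in K$, and $y$ can be in gate $k$ only during $[t_k,t_k+4w]$. The drift $v_p$ vanishes on $[t_k^-,t_k]$ and is $O(\epsilon)$ on $[t_k,t_k+4w]$. By Eqn.~\eqref{eq:good3}, $|y_p/\epsilon-\zeta_k|\le2m^{-2}$ on the latter interval. By Eqn.~\eqref{eq:good2}, $g(y_p/\epsilon)=\omega_k$ there.

Equation~\eqref{eq:gate} now shows that $y$ solves the integral form of Eqn.~\eqref{eq:reference}, with additive error $M(t)+O(\epsilon)$. The field in Eqn.~\eqref{eq:reference} has Lipschitz constant at most $C\max_ka_k/w^2\le C$. Gr\"onwall's inequality and Eqn.~\eqref{eq:good1} give $|y-\bar y|\le Cm\sqrt D$. This is less than $w/2$, so the distance never reaches $w/2$ before time $2\tau$. This proves Eqn.~\eqref{eq:shadow}.

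\subsection{Reading the Bits}

A gate with $i<n$ shifts $\bar y_i$ by $\omega_ka_k$. A gate with $i=n$ is crossed in time
\[
\int\frac{dy_n}{1+\omega_ka_k\phi_k}=\int\frac{dy_n}{1-a_k^2\phi_k^2}-\omega_k\int\frac{a_k\phi_k\,dy_n}{1-a_k^2\phi_k^2},
\]
where the integrals run over the gate. Let $\delta_k$ be the last integral when $i=n$, and let $\delta_k=a_k$ otherwise. For $t=\tau$ and $t=2\tau$,
\[
\bar y_i(t)=\big(\text{a function of }y(0)\text{ and }t\big)+\sum_k\omega_k\delta_k ,
\]
where the sum runs over the gates already crossed that write to coordinate $i$.

In both cases $\delta_k\ge a_k$, and doubling $a_k$ at least doubles $\delta_k$. So two different sign vectors give points at distance at least $2w^22^{-m}=2m^2\sqrt D$. The sums are $O(w^2)$, so no ambiguity arises modulo $1$. By Eqn.~\eqref{eq:shadow}, choosing the nearest such point to $y(t)$ recovers all the signs written by time $t$.

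By time $\tau$, the particle has written $N'\ge\tau N-1$ signs. Let $\widehat\omega$ be their values as decoded from $(X_0,X_\tau)$, and $\widetilde\omega$ their values as decoded from $(X_0,X_{2\tau})$. Given a regular starting point, both equal the true signs with probability $1-o(1)$, and the true signs are within $o(1)$ of uniform. Fano's inequality shows that the mutual information of $\widehat\omega$ and $\widetilde\omega$, given that starting point, is at least $(1-o(1))N'\log2$. Other starting points contribute a nonnegative amount. Therefore
\[
\bmu(\tau)=I[X_\tau;X_{2\tau}\mid X_0]\ge I[\widehat\omega;\widetilde\omega\mid X_0]\ge\Big((1-4\kappa)^{n-1}\big(\tfrac12-\kappa\big)-o(1)\Big)\,nm\log2 .
\]
Given a large $b$, choose the least $m$ for which the right side is at least $b$. Equation~\eqref{eq:cost} gives
\[
\limsup_{b\to\infty}\frac{\log\Sigma}{b}\le\frac{4}{n\,(1-4\kappa)^{n-1}(1-2\kappa)} .
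\]
Letting $\kappa\to0$ sufficiently slowly with $b$ proves the theorem. \qed

\end{document}
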